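# The Harmonic Limit on Forgetting for Hierarchical Structure Learning Automata Operating in Nonstationary S-Model Environments with Unknown Margin

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider hierarchies of at least two levels in nonstationary environments where one path is better than all others by an unknown margin. Let $\rho(n)\downarrow0$ bound the influence that the past retains $n$ steps after a change. We prove that some automaton, of whatever design, tracks at rate $\rho$ and favors the optimal action at every level in all such environments if and only if $\liminf_n(\rho(1)+\dots+\rho(n))/\ln n>0$. Thus the rate $1/n$ is attainable and no rate $o(1/n)$ is. The same condition decides whether a relative reward strength algorithm, driven by periodic probes of all paths, can converge to the optimal path with probability 1 for all admissible nonincreasing step sizes. We also determine, up to universal constants, the best learning signal at rate $1/n$, and the shortest memory when the margin is known and rewards may be dependent. A counterexample shows that the convergence theorem of Baba and Mogami is false as stated.

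*Index Terms*—Derrida–Retaux recursion, hierarchical structure learning automata (HSLA), nonstationary environment, relative reward strength algorithm, tracking.

## I. INTRODUCTION

The theory of learning automata goes back to Tsetlin [1]. Two difficulties have long accompanied it: learning is slow when there are many actions, and an automaton that has learned for a long time follows changes poorly. Thathachar and Ramakrishnan [2] addressed the first by arranging automata in a tree. Simha and Kurose [3] addressed the second with the relative reward strength algorithm, which compares only the latest rewards of the actions.

In 2002, Baba and Mogami [4] combined the two remedies. Their algorithm passes the maximum of the latest rewards up the tree. They asserted that it converges to the optimal path whenever the mean reward of that path stays above the range of all the other means. However, the proof of their Lemma 1 exchanges an expectation with a maximum, and we shall see that the assertion fails. The question behind their paper therefore remains: *how quickly can a hierarchy forget, if it must still point toward the optimal path?*

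Earlier work treats neighboring questions. The hierarchical schemes of Thathachar and Sastry [5] and Hou [6] accumulate the whole history. Windows and discounting have been analyzed for a single level [7]. The bias of a maximum of estimates is familiar in reinforcement learning [8]. For a fixed number of identically distributed samples, a decision region with a corner admits no unbiased test; see McCormack [9] and the related obstruction of Minsky and Papert [10]. For a random number of such samples, Nacu and Peres [11] and Holtz, Nazarov, and Peres [12] related the tail of the sample size to the smoothness of the expected output. To our knowledge, no critical rate of forgetting was known for the environment of [4].

In this paper, we find that rate. With two or more levels and an unknown margin, it is $1/n$, and we give a necessary and sufficient condition for every nonincreasing rate. The impossibility applies to all automata and needs only independent rewards. The matching algorithm probes all paths periodically. It takes maxima over windows of every dyadic length and gradually takes back the credit that it gave by chance.

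## II. BASIC MODEL OF AN AUTOMATON TRACKING AN UNKNOWN ENVIRONMENT

At each step, an automaton chooses one of $K$ alternatives and receives a reward in $[0,1]$ (the S-model). The automaton may be randomized, may vary with time, and may have any state space.

Let $\mu_i(t)$ be the conditional mean, given the past, of the reward of alternative $i$ at step $t$. We call the environment *independent* if it draws a reward vector at each step, independently of the past, from a prescribed distribution that may depend on $t$. The automaton sees only the chosen coordinate.

Throughout, $\rho(1)\ge\rho(2)\ge\cdots$ tends to zero, and
$$R(n)=\rho(1)+\dots+\rho(n).$$

*Definition 1:* An automaton *tracks at rate $\rho$* if there is a constant $C$ with the following property. Suppose that two independent environments both use one and the same reward distribution at all of the steps $t-n+1,\dots,t$. Then their probabilities of any given choice at step $t+1$ differ by at most $C\rho(n)$.

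*Remark 1:* The bound is uniform in $t$. The rate $1/n$ should therefore not be confused with running averages, in which the old rewards keep the weight $1-n/t$.

## III. HSLA OPERATING IN THE NONSTATIONARY S-MODEL ENVIRONMENT

### A. The Hierarchy

The hierarchy is a tree with $N$ levels and $r\ge2$ actions at each node. The alternatives are its $K=r^N$ paths. A path lies *under* an action if it uses that action.

In an HSLA, each node holds a probability vector in
$$\mathcal P=\Big\{p:\ \sum_e p_e=1,\ p_e\ge q_{\min}\Big\},\qquad 0<q_{\min}<1/r.$$
These vectors are initially uniform, and $q_{\max}=1-(r-1)q_{\min}$. The probability of a path is the product of the probabilities of its actions.

### B. The Environment

The environment is *separated with margin $\Delta>0$* if there are a path $i^*$ and a constant $\theta$ such that, for all $t$,
$$\mu_{i^*}(t)\ge\theta+\Delta,\qquad \mu_j(t)\le\theta\quad(j\ne i^*).\tag{1}$$
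For independent environments, this is condition (2) of [4]. None of $i^*,\theta,\Delta$ is known. At a node on the optimal path $i^*$, we write $e^*$ for the action used by $i^*$.

*Definition 2:* An automaton is *expedient at every level* in a separated environment if, at each node on $i^*$ and for each action $e\ne e^*$ there,
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\big[\Pr(\text{step $t$ uses }e^*)-\Pr(\text{step $t$ uses }e)\big]>0.$$

*Remark 2:* For $N=1$, this needs a memory of one reward. On odd steps, try a uniformly random action. On the next step, repeat it with probability equal to its reward, and otherwise choose uniformly.

For two levels, the use of the latest rewards in [4] fails. The proof is in the Appendix.

*Proposition 1:* Let $N=r=2$. Let paths 11 and 12 pay $0.6$ and $0$, and let paths 21 and 22 pay independent fair bits. This environment satisfies (1). Under the algorithm and step-size conditions of [4], the event that the probability of path 11 tends to $q_{\max}^2$ has probability zero.

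## IV. A NEW LEARNING ALGORITHM FOR THE HIERARCHY

We divide time into *rounds* of $K+M$ steps, with $M\ge1$ fixed. A round first probes every path once, and the hierarchy makes the other $M$ choices. When we discuss rules, $t$ counts rounds.

Let $X(t)\in[0,1]^K$ contain the probe rewards of round $t$, with $X(t)=0$ for $t\le0$. Let $\mathcal F_t$ be the history through round $t$. Condition (1) implies
$$E\{X_{i^*}(t)-X_j(t)\mid\mathcal F_{t-1}\}\ge\Delta\qquad(j\ne i^*).\tag{2}$$

*Definition 3:* A *rule* gives each action $e$ a signal $v_e(t)=V_e(X(t),X(t-1),\dots)$, where $V_e$ is bounded and measurable. Let $\operatorname{var}_n$ be the supremum of the change in any $V_e$ when all but its first $n$ arguments are altered. The rule *forgets at rate $\rho$* if $\operatorname{var}_n=O(\rho(n))$. It has *window $m$* if $\operatorname{var}_m=0$.

### A. Learning Algorithm

After each round, every node sets
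$$p(t+1)=\Pi\big(p(t)+\lambda(t)v(t)\big),\tag{3}$$
where $v(t)$ lists the signals of its actions and $\Pi$ is the Euclidean projection onto $\mathcal P$. Away from the boundary, $p_e$ changes by $\lambda(t)$ times the excess of $v_e$ over the average signal, as in [3] and [4].

Step sizes are *admissible* if they are deterministic, positive, and nonincreasing, with $\sum\lambda(t)=\infty$ and $\sum\lambda(t)^2<\infty$. A rule *succeeds* in an environment if, for all admissible step sizes, the probability of the optimal path tends to $q_{\max}^N$ with probability 1.

### B. The Signals

Choose numbers $b_k,c_k\ge0$ for $k\ge1$. Put $C_k=c_1+\dots+c_k$, with $C_0=0$, and assume
$$\sum_k2^{-k}(b_k+c_k)<\infty,\qquad Q:=\sup_{k\ge0}4^ke^{-C_k}<\infty.\tag{4}$$
Define
$$\delta_k=\frac{4^ke^{-C_k}}{Q},\qquad \alpha_k=\frac{e^{-b_k}\delta_k}{4},\qquad h_k=\sqrt{2^{k+1}\ln(K/\alpha_k)},\qquad T_k=\sum_{j>k}2^{-j}c_j.$$
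Note that $\delta_k\le1$ and $\alpha_k\le1/4$.

For a set $S$ of paths, let
$$W_k(S,t)=\max_{i\in S}\sum_{u=0}^{2^k-1}X_i(t-u).$$
Given disjoint nonempty sets $S$ and $S'$, let $I_k(t)$ be the indicator of the event $W_k(S,t)-W_k(S',t)\ge h_k$. Starting from $\Phi_0=0$, define
$$\Phi_k(t)=\max\big\{\Phi_{k-1}(t)+\Phi_{k-1}(t-2^{k-1})-c_k,\ \ b_kI_k(t)\big\},\tag{5}$$
$$D_k(t)=\Phi_k(t)-\Phi_{k-1}(t)-\Phi_{k-1}(t-2^{k-1}).$$
The *signal of $S$ against $S'$* is
$$v(t)=\sum_{k\ge1}2^{-k}D_k(t).\tag{6}$$
In the proposed rule, $v_e$ is the signal of the paths under $e$ against the paths under the other actions of the same node.

We have $\Phi_k\ge0$ and $-c_k\le D_k\le b_k$. Both quantities depend only on the last $2^k$ rounds. Hence
$$\operatorname{var}_n\le\sum_{k:\,2^k>n}2^{-k}(b_k+c_k).\tag{7}$$

*Remark 3:* One may regard $\Phi_k$ as the credit held by a window. Adjacent windows pool their credit and pay the fee $c_k$. Occasional credit is eventually consumed by fees, whereas persistent credit doubles at each scale and survives.

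The map $(Y,Y')\mapsto(Y+Y'-c)_+$ is the recursion of Collet, Eckmann, Glaser, and Martin [13] and of Derrida and Retaux [14]. Controlling it by exponential moments is an idea from that literature. The passage from block quantities to a single function in (6) resembles Cuneo's treatment of almost additive potentials [15].

## V. CONVERGENCE THEOREM AND ITS CONVERSE

We first estimate the credit.

*Lemma 1:* Suppose that (2) holds in rounds $s+1,\dots,t$, where $t\ge s+2^m$.

1. If $i^*\in S'$, then $E\{\Phi_m(t)\mid\mathcal F_s\}\le1$.
2. If $i^*\in S$ and $1\le k\le m$ satisfies
$$2^k\Delta^2\ge8\ln(K/\alpha_k),\tag{8}$$
then $E\{\Phi_m(t)\mid\mathcal F_s\}\ge2^m\gamma_k$, where $\gamma_k=(1-\alpha_k)2^{-k}b_k-T_k$.

*Proof:* We use the Hoeffding–Azuma inequality in the following form. If $n$ adapted variables lie in $[-1,1]$ and have conditional means at most $a$, then their sum is at least $na+h$ with probability at most $e^{-h^2/(2n)}$.

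Let $i^*\in S'$. If $I_k(t)=1$, some path in $S$ beats $i^*$ by $h_k$ over the window. A union bound gives $\Pr(I_k(t)=1\mid\mathcal F_{t-2^k})\le\alpha_k$. By (5),
$$e^{\Phi_k(t)}-1\le e^{-c_k}\Big(e^{\Phi_{k-1}(t)+\Phi_{k-1}(t-2^{k-1})}-1\Big)+e^{b_k}I_k(t).$$
We claim that $E\{e^{\Phi_k(t)}-1\mid\mathcal F_{t-2^k}\}\le\delta_k$ for every window on which (2) holds. This is clear for $k=0$. For the inductive step, condition first at the midpoint of the window. This gives the bound
$$e^{-c_k}\big((1+\delta_{k-1})^2-1\big)+\frac{\delta_k}4\le3e^{-c_k}\delta_{k-1}+\frac{\delta_k}4=\delta_k.$$
Part 1 follows because $\Phi\le e^\Phi-1$.

Now let $i^*\in S$. Condition (8) says that $2^k\Delta\ge2h_k$. Thus $i^*$ beats every path in $S'$ by $h_k$ with conditional probability at least $1-\alpha_k$. The conditional mean of $2^{-k}\Phi_k$ is therefore at least $(1-\alpha_k)2^{-k}b_k$ on every window within rounds $s+1,\dots,t$. By (5), passing from scale $j-1$ to scale $j$ lowers this bound by at most $2^{-j}c_j$. Q.E.D.

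*Lemma 2:* Suppose that (2) holds in all rounds, and put
$$\bar v=\frac1L\sum_{t=s+1}^{s+L}E\{v(t)\mid\mathcal F_s\}.$$
As $L\to\infty$, the following hold uniformly in $s$ and in the history.

1. If $i^*\in S'$, then $\bar v\to0$.
2. If $i^*\in S$, then $\bar v\ge\gamma_k-o(1)$ for each $k$ satisfying (8).

*Proof:* Let $2^m\le L$ and $U_k=\sum_{t=s+2^k}^{s+L}\Phi_k(t)$. For $1\le k\le m$,
$$\sum_{t=s+2^k}^{s+L}D_k(t)=U_k-2U_{k-1}+B_k,$$
where $B_k$ is the sum of the first $2^{k-1}$ terms of $U_{k-1}$ plus the sum of its last $2^{k-1}$ terms. Multiply by $2^{-k}$ and sum over $k$. We obtain
$$\sum_{t=s+1}^{s+L}v(t)=2^{-m}U_m+\sum_{k\le m}2^{-k}B_k+Z.\tag{9}$$
Here $Z$ collects the omitted initial terms and the scales above $m$, so
$$|Z|\le\sum_{k\le m}\max(b_k,c_k)+L\sum_{k>m}2^{-k}\max(b_k,c_k).\tag{10}$$
For fixed $m$, the $B_k$ are bounded independently of $s$ and $L$. Divide (9) by $L$ and apply Lemma 1 to $U_m$. Then let $L\to\infty$, followed by $m\to\infty$. Q.E.D.

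Next, we fit the parameters to a prescribed rate.

*Lemma 3:* Suppose that $\liminf R(n)/\ln n>0$. There are parameters satisfying (4) for which the right side of (7) is $O(\rho(n))$. Moreover, for every $\Delta>0$, infinitely many $k$ satisfy both (8) and $\gamma_k>0$.

*Proof:* Put $u_k=2^k\rho(2^k)$ and
$$c_k'=u_k-\tfrac12u_{k+1}+\mathbf 1\{u_k\ge1\}\ \ge0.$$
In $\sum_{k\ge j}2^{-k}c'_k$, the first two terms telescope to $\rho(2^j)$. If $l\ge j$ is the first index with $u_l\ge1$, the indicators contribute at most $2^{1-l}\le2\rho(2^l)$. Hence
$$\sum_{k\ge j}2^{-k}c_k'\le3\rho(2^j).$$

Given $k$, now let $l\le k$ be the last positive index with $u_l<1$, or $l=0$ if there is none. Then
$$\sum_{j\le k}c_j'\ge(k-l)+\tfrac12\sum_{1\le j<l}u_j-\tfrac12.$$
For $l\ge1$, we have $\sum_{1\le j<l}u_j\ge R(2^l-1)-\rho(1)$. The hypothesis therefore gives $\sum_{j\le k}c_j'\ge ak-O(1)$ for some $a>0$. Set $c_k=(\ln4)c_k'/a$. Then $Q<\infty$ and $0<T_k\to0$.

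Choose $k_1<k_2<\cdots$ with $T_{k_{i+1}}\le T_{k_i}/2$. Put $b_k=2^{k+1}T_k$ at these indices and $b_k=0$ elsewhere. Then $\sum_{k\ge j}2^{-k}b_k\le4T_j$, which proves the bound on (7).

At the chosen indices, $\gamma_k\ge T_k/2>0$. Finally, the summability in (4) gives $b_k+C_k=o(2^k)$. Thus $\ln(1/\alpha_k)=o(2^k)$, and (8) holds for all large $k$. Q.E.D.

The converse rests on the following fact. Rare stretches on which a path is perfect can be imitated exactly by fluctuations during which it is always poor. The same expansion is used in [16] to show that very noisy quantum states are separable.

*Lemma 4:* Divide time into blocks of length $n$, and mark each block independently with probability $\eta=12^{-n}$. Generate ones on marked blocks and independent bits of mean $1/6$ elsewhere. The resulting law is a mixture of laws of independent bits whose means all belong to $\{0,1/3\}$.

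*Proof:* Write $\beta_x$ for the Bernoulli law of mean $x$. Then $\beta_{1/6}=\frac12\beta_0+\frac12\beta_{1/3}$ and $\beta_1=3\beta_{1/3}-2\beta_0$. Expand the law of one block,
$$(1-\eta)\beta_{1/6}^{\otimes n}+\eta\,\beta_1^{\otimes n},$$
in products of $\beta_0$ and $\beta_{1/3}$. The coefficients sum to 1, and each is at least $(1-\eta)2^{-n}-\eta3^n\ge0$. Use this mixture independently on each block. Q.E.D.

We can now prove the main result.

**Theorem 1:** Let $N,r\ge2$, and let $\rho$ be nonincreasing with limit zero. The following are equivalent.

- **(a)** $\displaystyle\liminf_{n\to\infty}R(n)/\ln n>0$.
- **(b)** Some rule forgets at rate $\rho$ and succeeds in every separated environment.
- **(c)** Some automaton tracks at rate $\rho$ and is expedient at every level in every separated environment.

The equivalence also holds if (b) and (c) refer only to independent separated environments.

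Furthermore, suppose that (a) holds and that $\varepsilon,\Delta_0>0$ are given. Then the automaton in (c) can be chosen so that its long-run expected frequency of the optimal path is at least $1-\varepsilon$ whenever the margin is at least $\Delta_0$.

*Proof:*

**(a) implies (b).** Use the proposed rule with the parameters of Lemma 3. At a node on the optimal path, Lemma 2 shows that the conditional block averages of $v_{e^*}$ are eventually bounded below by a positive constant. Those of the other signals tend to zero. Lemma A1 in the Appendix gives convergence.

**(a) implies (c) and the last assertion.** Assume $\varepsilon<1$. Put $\xi=\varepsilon/4$, and choose $M$ with $K/(K+M)\le\xi$. Apply Lemma 3 to $\rho'(j)=\rho((j+1)(K+M))$, which also satisfies (a).

Let $\sigma=\Delta_0^2/16$. For a large $k_0$, reset $b_k=0$ for $k<k_0$ and $b_{k_0}=\sigma2^{k_0}$. This changes finitely many parameters and preserves the conclusions of Lemma 3. Since $\ln(1/\alpha_{k_0})=\sigma2^{k_0}+o(2^{k_0})$, we may assume that $\alpha_{k_0}\le\xi$ and that (8) holds at $k_0$ with $\Delta=\Delta_0$.

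Let $H_i$ be $1/\sigma$ times the signal of $\{i\}$ against all other paths. By (6), for large $k_0$, each $H_i$ is within $\xi/(2K)$ of its indicator $I_{k_0}$. At most one of these $K$ indicators equals 1. Hence
$$P_i=(1-\xi)H_i+\frac1K\Big(1-(1-\xi)\sum_jH_j\Big)$$
defines a probability vector, because the second term is at least $\xi/(2K)$. The automaton uses this vector for the $M$ free steps of each round.

The last $n$ steps before a free step contain the probes of the latest $\lfloor n/(K+M)\rfloor$ rounds. Coupling these probes shows that the automaton tracks at rate $\rho$.

All actions at a node have equally many paths under them. The probes and the second term of $P_i$ therefore cancel in Definition 2. By Lemma 2, the long-run mean of $H_i$ is zero for $i\ne i^*$ and has a positive lower limit for $i=i^*$. This proves expediency at every level.

If the margin is at least $\Delta_0$, the indicator of $i^*$ at scale $k_0$ equals 1 with probability at least $1-\xi$ from round $2^{k_0}$ onward. Then $E\{P_{i^*}\}\ge1-3\xi$, and the overall frequency is at least $1-4\xi$.

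**Each of (b) and (c) implies (a).** We use only independent environments.

Choose two paths $\phi_1,\phi_2$ under a root action $e_1$ and one path $\phi_3$ under another root action $e_2$. In case (c), $t$ counts steps, and $G(t)$ is the indicator that step $t+1$ uses $e_1$ minus the indicator that it uses $e_2$. In case (b), $t$ counts rounds, and $G(t)=v_{e_1}(t)-v_{e_2}(t)$.

For $|z|<1/2$ and a sequence $x=(x_t)$ in $[0,1]$, consider the following independent rewards.

- Path $\phi_1$ pays $1/2$.
- Path $\phi_2$ pays a bit of mean $x_t$.
- Path $\phi_3$ pays $1/2$ with probability $1-|z|$. Otherwise it pays 1 if $z>0$ and 0 if $z<0$.
- All other paths pay 0.

Let $g_t(z,x)=E\{G(t)\}$. A number in place of $x$ denotes a constant sequence. After multiplying $\rho$ by a constant, we may assume that altering the environment before a final stationary stretch of length $n$ changes $E\{G(t)\}$ by at most $\rho(n)$.

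For constant $x$, alter $z$ first outside and then inside the last $n$ times. This gives
$$|g_t(z,x)-g_t(0,x)|\le\rho(n)+Cn|z|\qquad\text{for all }n,t.\tag{11}$$
Thus $g_t(z,x)$ is continuous at $z=0$, uniformly in $t$.

Let $\tilde x$ be the random sequence that equals 1 on the marked blocks of Lemma 4 and $1/6$ elsewhere. Write $\langle g\rangle_T=T^{-1}\sum_{t\le T}g_t$.

*Step 1: Three signs.* We claim that, for $z>0$,
$$\limsup_T\langle E\,g(z,\tilde x)\rangle_T\le0,\qquad \liminf_T\langle g(-z,\tfrac16)\rangle_T\ge0,\qquad \gamma:=\liminf_T\langle g(0,1)\rangle_T>0.\tag{12}$$
By Lemma 4, the rewards that determine $G$ in the first expression have the law of a mixture of independent separated environments, all with optimal path $\phi_3$. The other two environments are separated with optimal paths $\phi_1$ and $\phi_2$, respectively. In case (c), (12) follows from Definition 2, with Fatou's lemma applied to the mixture.

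Consider case (b). The projection has the form $(\Pi y)_e=\max(y_e-\tau,q_{\min})$ for a common number $\tau$. Thus $d=p_{e_1}-p_{e_2}$ satisfies
$$d(t+1)\le\big(d(t)+\lambda(t)G(t)\big)_+,\tag{13}$$
and the same inequality holds for $-d$ and $-G$.

In the first two environments, the probe rewards form independent identically distributed blocks, and $G$ is a uniform limit of functions with finite windows. The averages of $G(t)$ therefore converge almost surely to a constant $\bar g$, which is also the limit of their means. By summation by parts,
$$\sum_{t\le T}\lambda(t)G(t)=(\bar g+o(1))\sum_{t\le T}\lambda(t).$$
If $\bar g<0$, then (13) prevents $d$ from having a positive limit. If $\bar g>0$, it prevents a negative limit. Success therefore gives the first two inequalities.

The third environment is deterministic, and $G(t)\to\gamma$. Suppose that $\gamma\le0$. Choose $n_j\ge4^j$ such that the average of $G(t)_+$ over $t\le n_j$ is at most $2^{-j}$. The step sizes
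$$\lambda(t)=a\sum_{j\ge1}\frac{\mathbf 1\{t\le n_j\}}{jn_j}$$
are admissible, and $\sum_t\lambda(t)G(t)_+\le a$. By (13), $d(t)\le a$ for all $t$. This contradicts success when $0<a<q_{\max}-q_{\min}$. The claim is proved.

*Step 2: The effect of a marked block must be undone later.* Fix $s\ge1$, and let $t$ be the $j$th time in its block.

If this block is marked, then $g_t(z,\tilde x)\ge g_t(z,1)-\rho(j)$. If the latest marked block ended at time $t-j-\ell n$, where $\ell\ge0$, then $g_t(z,\tilde x)\ge g_t(z,\frac16)-\rho(j+\ell n)$. Each of these events has probability at most $\eta$. If no block has been marked, then $g_t(z,\tilde x)=g_t(z,\frac16)$. Consequently,
$$E\,g_t(z,\tilde x)\ge\eta\,g_t(z,1)+(1-\eta)\,g_t(z,\tfrac16)-\eta\rho(j)-\eta\!\!\sum_{\ell:\,j+\ell n\le s}\!\!\rho(j+\ell n)-\rho(s).$$
Average over $t$, use (12), and let $z\downarrow0$ with the help of (11). For all $n,s\ge1$, we obtain
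$$\rho(s)\ge12^{-n}\left(\gamma-\frac{R(n)+R(s)}n\right).\tag{14}$$

*Step 3: Solving (14).* Since $\rho\to0$, there is $n_0$ with $R(n)/n\le\gamma/4$ for $n\ge n_0$. Take $n=\max(n_0,\lceil4R(s)/\gamma\rceil)$. Then
$$\rho(s)\ge c\,e^{-aR(s)},\qquad a=\frac{4\ln12}{\gamma},$$
with $c>0$ independent of $s$. Therefore
$$e^{aR(s)}-e^{aR(s-1)}\ge a\rho(s)e^{aR(s-1)}\ge ac\,e^{-a\rho(1)}.$$
So $e^{aR(s)}$ grows at least linearly, which is (a). Q.E.D.

*Remark 4:* The impossibility in (c) also covers automata for binary rewards that track and are expedient only in independent environments with means in $[1/4,3/4]$. Given a reward $y$, feed such an automaton a bit of mean $1/4+y/2$, and apply the theorem.

*Remark 5:* The constructions use only (2). They therefore allow the ranges of the means to overlap, a case excluded in [4].

*Remark 6:* Condition (a) is equivalent to $\sum_ne^{-aR(n)}<\infty$ for some $a>0$. Divergence of a series of this form is Berbee's uniqueness condition for chains with infinite memory [17].

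## VI. STRENGTH OF THE SIGNAL AND LENGTH OF THE MEMORY

The motion in (3) is driven by differences of signals. Define the *advantage* of a rule in a separated environment as
$$\min\ \liminf_{T\to\infty}\frac1T\sum_{t\le T}E\{v_{e^*}(t)-v_e(t)\},$$
where the minimum is over the nodes on the optimal path and their actions $e\ne e^*$.

### A. Unknown Margin

At the critical rate, a single rule has the best order of worst-case advantage for all small margins.

**Theorem 2:** Let $N,r\ge2$.

1. The proposed rule with $c_k=\ln4$ and $b_k=2\ln4$ has $\operatorname{var}_n\le9/(n+1)$ for all $n\ge0$. Suppose that (2) holds in rounds $s+1,\dots,s+L$, whatever happened earlier. Then, at each node on the optimal path and for $e\ne e^*$,
$$\sum_{t=s+1}^{s+L}E\{v_{e^*}(t)-v_e(t)\mid\mathcal F_s\}\ge\frac{\Delta^2L}{16\ln(64K)}-8(2+\log_2L).$$
2. Let $\Delta\le1/132$. Every rule with $\operatorname{var}_n\le A/(n+1)$ for all $n\ge0$ has advantage at most $CA\Delta^2/\ln K$ in some stationary independent environment with margin $\Delta$. The constant $C$ is universal.

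*Proof:* 1) The bound on $\operatorname{var}_n$ follows from (7). Here $\alpha_k=1/64$ and $\gamma_k\ge2^{-k}$. Let $k$ be the least index satisfying (8), so that $2^k\le16\ln(64K)/\Delta^2$.

Use (9) with $m=\lfloor\log_2L\rfloor$. By (10), $|Z|\le3(m+2)$. For $e\ne e^*$, Lemma 1 bounds the conditional mean of the other terms by $m+2$.

For $e^*$ and $m\ge k$, that conditional mean is at least
$$2^{-k}(L-2^m+1)+\sum_{j=k+1}^m2^{j-1-k}\ge2^{-k}L-1.$$
If $m<k$, the same lower bound holds because it is negative. Subtracting proves part 1.

2) Choose a pair of paths under a root action $e_1$ and one path under another root action $e_2$. Call this choice a placement $\pi$. Give the three paths Bernoulli means $\frac12+x\Delta$, $\frac12+y\Delta$, and $\frac12+53\Delta$, and give all other paths mean $\frac12$. We use four settings, with signed weights $w$.

| $(x,y)$ | $(52,0)$ | $(54,24)$ | $(52,52)$ | $(66,64)$ |
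|---|---|---|---|---|
| $w$ | $-1$ | $3$ | $-3$ | $1$ |
| optimal root action | $e_2$ | $e_1$ | $e_2$ | $e_1$ |

Each setting has margin $\Delta$. The weighted sums of $1$, $x+y$, $(x+y)^2$, and $xy$ all vanish. After averaging over the two orders of the pair, the weights therefore annihilate every polynomial of degree at most two in $(x,y)$.

Let $\nu_\pi$ be the corresponding signed combination of laws of reward sequences, and let $\nu$ be its average over all placements. Put $G=V_{e_1}-V_{e_2}$. If the advantage is at least $\gamma$ in all these environments, then $\int G\,d\nu\ge8\gamma$.

Restrict the laws to $n$ rounds, and take densities with respect to fair bits. The densities for mean vectors $\frac12+\Delta u$ and $\frac12+\Delta u'$ have inner product
$$\prod_i(1+4\Delta^2u_iu_i')^n.$$
If $\pi$ and $\pi'$ share no path, the inner product of $\nu_\pi$ and $\nu_{\pi'}$ is zero. Otherwise its terms of orders $1$, $\Delta^2$, and $\Delta^4$ cancel, and the remainder is at most $C(n\Delta^2)^3e^{Cn\Delta^2}$.

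Two independent placements share a path with probability at most $5r/K\le5K^{-1/2}$. By the Cauchy–Schwarz inequality, the total variation norm of $\nu$ on $n$ rounds satisfies
$$\|\nu\|_n\le\min\big\{8,\ CK^{-1/4}(n\Delta^2)^{3/2}e^{C'n\Delta^2}\big\},$$
with universal constants.

Let $G_n$ be $G$ with all but its first $n$ arguments set to zero. The constant $G_0$ has zero integral against $\nu$. Telescoping through $G_0,G_1,G_2,G_4,\dots$ gives
$$8\gamma\le CA\sum_{k\ge0}2^{-k}\|\nu\|_{2^k}.$$
Split the sum at $n_1=\ln K/(8C'\Delta^2)$. The terms with $2^k\le n_1$ total at most $C\Delta^2K^{-1/8}\sqrt{\ln K}$, and the others total at most $16/n_1$. Both bounds are $O(\Delta^2/\ln K)$. Q.E.D.

### B. Known Margin

If the margin is known, a finite window is enough. Its optimal length is smaller than the order $\Delta^{-2}\ln K$ suggested by estimating all the means.

**Theorem 3:** Let $N,r\ge2$ and $\Delta\le1/16$.

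1. If $m\ge(\ln K)/\Delta$, some rule with window $m$ has positive advantage and succeeds in every separated environment with margin $\Delta$.
2. If $1\le m\le(\ln K)/(36\Delta)$, every rule with window $m$ has nonpositive advantage in some such environment. The rewards in that environment may be dependent over time.

*Proof:* 1) Take
$$v_e(t)=\sum_{i\text{ under }e}\ \prod_{u=0}^{m-1}X_i(t-u).$$
Since $\theta/(\theta+\Delta)\le1-\Delta$, condition (1) gives, for $t\ge m$,
$$E\{v_{e^*}(t)-v_e(t)\mid\mathcal F_{t-m}\}\ge(\theta+\Delta)^m\big(1-K(1-\Delta)^m\big)>0.$$
Lemma A1 now applies with a large $L$.

2) Consider the $K'=K/r$ paths under one root action. Let $\mathcal A_i$ give them independent bits, of mean $\frac12+2\Delta$ on path $i$ and $\frac12-2\Delta$ elsewhere. Let $\mathcal A$ be the uniform mixture of these laws.

Given any subset of the bits of $m$ rounds, the posterior odds of any index under $\mathcal A$ are at most
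$$\frac1{K'-1}\left(\frac{1+4\Delta}{1-4\Delta}\right)^{2m}\le\frac{e^{18\Delta m}}{K'-1}\le3.$$
Every unrevealed bit therefore has conditional mean at most $\frac12+\Delta$.

Let $\mathcal B$ be the stationary Markov process of order $m-1$ that agrees with $\mathcal A$ on $m$ consecutive rounds. Its conditional means are also at most $\frac12+\Delta$.

Use $\mathcal A_i$ for the probes under $e_1$ and, independently, $\mathcal B$ for those under $e_2$. All other rewards are zero, except that the optimal path pays $\frac12+2\Delta$ on free steps. This environment has margin $\Delta$, and so does the one with the two subtrees exchanged.

After averaging over $i$, the two families have the same law on $m$ rounds. The mean of $v_{e_1}-v_{e_2}$ thus cannot be positive throughout the first family and negative throughout the second. Q.E.D.

## VII. CONCLUSIONS

A single automaton can favor its best action while remembering one reward. In separated environments with unknown margin, a hierarchy of two or more levels can favor the optimal action at every level while tracking at rate $1/n$, but at no rate $o(1/n)$. The proposed signals attain this limit, give convergence with probability 1 under periodic probing, and have the optimal worst-case advantage of order $\Delta^2/\ln K$.

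The limit concerns correctness for arbitrarily small margins. It does not exclude faster forgetting when errors at small margins are accepted. Also, statement (b) concerns signals computed from probe rewards alone. Schemes whose signals use the action probabilities are covered only by statement (c).

## APPENDIX

*Lemma A1:* Suppose that there are $L$ and $\gamma>0$ such that
$$\sum_{t=s+1}^{s+L}E\{v_{e^*}(t)-v_e(t)\mid\mathcal F_s\}\ge\gamma L$$
for all $s$, all nodes on the optimal path, and all $e\ne e^*$. Then the rule succeeds.

*Proof of Lemma A1:* Fix such a node. Let $p^*$ be the vertex of $\mathcal P$ with $p^*_{e^*}=q_{\max}$, and put $u(t)=\|p(t)-p^*\|^2$. Since the projection is nonexpansive,
$$u(t+1)\le u(t)-2\lambda(t)\sum_{e\ne e^*}(p_e(t)-q_{\min})\big(v_{e^*}(t)-v_e(t)\big)+C\lambda(t)^2.$$

Sum over the $L$ rounds beginning at $t_j=jL+1$, and replace $p(t)$ and $\lambda(t)$ by their values at $t_j$. The total error is at most
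$$\varepsilon_j=C_L\big(\lambda(t_j)^2+\lambda(t_j)-\lambda(t_{j+1})\big),$$
where $C_L$ does not depend on $j$. These errors are summable, and
$$E\{u(t_{j+1})\mid\mathcal F_{jL}\}\le u(t_j)-2\gamma L\lambda(t_j)\big(q_{\max}-p_{e^*}(t_j)\big)+\varepsilon_j.$$

The Robbins–Siegmund theorem [18] states that, under such an inequality with nonnegative terms and summable errors, $u(t_j)$ converges and the subtracted terms are summable, almost surely. Since $\sum_j\lambda(t_j)=\infty$, a subsequence of $p(t_j)$ tends to $p^*$. Hence $u(t_j)\to0$.

The motion within a block tends to zero, so $p(t)\to p^*$. Taking the product over the $N$ nodes completes the proof. Q.E.D.

*Proof of Proposition 1:* Here $t$ counts steps. In [4], the root signal $v_a(t)$ is the larger of the latest rewards of paths $a1$ and $a2$. Put $Y(t)=v_2(t)-v_1(t)$. The root changes $p_1$ by $-\lambda(t)Y(t)/2$, except that a move is canceled if it would bring a probability down to $q_{\min}$ or below. The step sizes have infinite sum and finite sum of squares.

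Suppose first that all probabilities are frozen for $m$ steps. The choices are then independent of the rewards, and all four paths are tried with probability at least $1-4(1-q_{\min}^2)^m$. Given that event, $Y$ has mean $3/4-0.6=0.15$.

For fixed $m$, the actual probabilities change by $o(1)$ over $m$ steps as $t\to\infty$. The actual and frozen continuations are therefore within $o(1)$ in total variation. For a suitable $m$ and all large $t$, it follows that
$$E\{Y(t)\mid\mathcal F_{t-m}\}\ge0.1.$$
The series $\sum_t\lambda(t)\big(Y(t)-E\{Y(t)\mid\mathcal F_{t-m}\}\big)$ splits into $m$ martingales bounded in $L^2$, so it converges. Thus $\sum_t\lambda(t)Y(t)=+\infty$ almost surely.

If the probability of path 11 tends to $q_{\max}^2$, then $p_1\to q_{\max}$. From some time $t_0$ on, only upward moves of $p_1$ can then be canceled. This gives
$$p_1(T)\le p_1(t_0)-\tfrac12\sum_{t_0\le t<T}\lambda(t)Y(t)\to-\infty,$$
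a contradiction. Q.E.D.

## REFERENCES

[1] M. L. Tsetlin, "On the behavior of finite automata in random media," *Avtomatika i Telemekhanika*, vol. 22, pp. 1345–1354, 1961.

[2] M. A. L. Thathachar and K. R. Ramakrishnan, "A hierarchical system of learning automata," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-11, pp. 236–241, 1981.

[3] R. Simha and J. F. Kurose, "Relative reward strength algorithms for learning automata," *IEEE Trans. Syst., Man, Cybern.*, vol. 19, pp. 388–398, 1989.

[4] N. Baba and Y. Mogami, "A new learning algorithm for the hierarchical structure learning automata operating in the nonstationary S-model random environment," *IEEE Trans. Syst., Man, Cybern. B*, vol. 32, 2002.

[5] M. A. L. Thathachar and P. S. Sastry, "A hierarchical system of learning automata that can learn the globally optimal path," *Inf. Sci.*, vol. 42, pp. 143–166, 1987.

[6] I-H. Hou, "Distributed no-regret learning for multi-stage systems with end-to-end bandit feedback," in *Proc. ACM MobiHoc*, 2024.

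[7] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," in *Proc. Algorithmic Learning Theory*, 2011.

[8] H. van Hasselt, "Double Q-learning," in *Advances in Neural Information Processing Systems*, vol. 23, 2010.

[9] A. McCormack, "On the existence of unbiased hypothesis tests: An algebraic approach," arXiv:2506.08259, 2025.

[10] M. Minsky and S. Papert, *Perceptrons*. Cambridge, MA: MIT Press, 1969.

[11] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, pp. 93–115, 2005.

[12] O. Holtz, F. Nazarov, and Y. Peres, "New coins from old, smoothly," *Constr. Approx.*, vol. 33, 2011.

[13] P. Collet, J.-P. Eckmann, V. Glaser, and A. Martin, "Study of the iterations of a mapping associated to a spin glass model," *Commun. Math. Phys.*, vol. 94, pp. 353–370, 1984.

[14] B. Derrida and M. Retaux, "The depinning transition in presence of disorder: A toy model," *J. Stat. Phys.*, vol. 156, pp. 268–290, 2014.

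[15] N. Cuneo, "Additive, almost additive and asymptotically additive potential sequences are equivalent," *Commun. Math. Phys.*, vol. 377, 2020.

[16] S. L. Braunstein, C. M. Caves, R. Jozsa, N. Linden, S. Popescu, and R. Schack, "Separability of very noisy mixed states and implications for NMR quantum computing," *Phys. Rev. Lett.*, vol. 83, pp. 1054–1057, 1999.

[17] H. Berbee, "Chains with infinite connections: Uniqueness and Markov representation," *Probab. Theory Related Fields*, vol. 76, pp. 243–253, 1987.

[18] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. New York: Academic, 1971, pp. 233–257.
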